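# The Gap Ratio of a Simple Linearization of a Binary Polynomial Is Infinite or at Most $n^{2/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hojny, Pfetsch and Walter determined when a simple linearization of a binary polynomial with additional monomials is integral. We ask how far from the convex hull it is otherwise, measured by the gap ratio of Luedtke, Namazifar and Linderoth. For bilinear functions in $n$ variables this ratio is known to be $O(\sqrt n)$. In higher degree we prove a dichotomy. If the relevant part of the linearization digraph has a cycle with at most two upper nodes, the ratio is infinite. Otherwise the linearization dominates all others, and in degree $d$ its ratio is $O(\min\{\sqrt{dn},n^{2/3}\}\log^5 n)$. This bound is tight up to logarithmic factors for all $n$ and $d$. We also characterize the sets of monomials for which the second case can be achieved. Finally, in fixed degree we determine the best ratio of a possibly non-simple linearization, for every set of monomials, up to a constant factor.

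**Keywords:** polynomial optimization, linearization, convex hull gap

## 1. Introduction

Let $\mathcal T$ be a nonempty family of subsets of $[n]$ of cardinality at least two, the *target monomials*, and write $x^m:=\prod_{i\in m}x_i$. We consider polynomials
$$p(x)=a_\varnothing+\sum_{i\in[n]}a_{\{i\}}x_i+\sum_{t\in\mathcal T}a_t\,x^t \tag{1}$$
over binary variables. A linearization introduces a variable for each target, and possibly for additional monomials, and links these variables by linear inequalities for AND-constraints. It is *simple* if every monomial of degree at least two is defined by exactly one constraint.

Hojny, Pfetsch and Walter [8] associate a digraph with a simple linearization. They show that the projected relaxation is integral exactly if the part of the digraph below the targets has no cycle in the undirected sense. Their proof sorts cycles by the number of *upper nodes*, i.e., nodes that are left by both incident arcs of the cycle. Every cycle destroys integrality, whatever this number is.

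We ask how much a cycle costs. At a point $x\in[0,1]^n$, the relaxation allows an interval of values for $p$, and the convex hull allows a smaller interval. The *gap ratio* is the largest quotient of the two lengths, over all $x$ and all coefficients. It equals $1$ exactly for integral linearizations. It turns out that the number of upper nodes decides whether the ratio is finite, and that the finite values obey a universal bound.

### 1.1. Literature Review

The gap ratio is due to Luedtke, Namazifar and Linderoth [10]. For the McCormick relaxation of a bilinear function they bounded it by $n$, and by $2$ if the coefficients are positive. Boland, Dey, Kalinowski, Molinaro and Rigterink [2] improved the general bound to $600\sqrt n$ and showed that the order $\sqrt n$ is attained. This is the closest earlier result. We are not aware of a corresponding bound for arbitrary coefficients in degree three or more.

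Work on higher degrees has concentrated on exactness and on dominance. The standard linearization is integral exactly for Berge-acyclic hypergraphs [3, 4]. Stronger relaxations are exact under weaker forms of acyclicity [4, 5, 6], and the authors of [8] point out an overlap of their results with [5]. Khajavirad [9] proved that the extended flower relaxation dominates all recursive McCormick linearizations. Schutte and Walter [12] showed that it equals their intersection. These results do not bound the distance to the convex hull when a relaxation is not exact.

### 1.2. Contribution and Outline

Section 2 defines the gap ratio and provides one tool for lower bounds and one for upper bounds. Section 3 contains the main result (Theorem 5). A simple linearization has finite ratio if and only if every relevant cycle has at least three upper nodes, and if and only if it dominates all other linearizations. In this case the ratio is at most $\min\{\sqrt{dn},n^{2/3}\}$ times a polylogarithmic factor.

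In Section 4 we show that a simple linearization with finite ratio exists exactly if the first of the two obstructions to integrality from [8] is absent (Theorem 12). We then match the upper bound (Theorem 13). Thus the bilinear exponent $1/2$ grows with the degree until $d=n^{1/3}$, and stays at $2/3$ from there on. Section 5 shows that non-simple linearizations always achieve a finite ratio and determines its order in fixed degree (Theorem 14). Section 6 lists what remains open.

## 2. Linearizations and Their Gap Ratio

We use the terminology of [8]. Throughout, $n\ge2$, and all targets have cardinality at most $d$, where $2\le d\le n$. The notation $\alpha\lesssim\beta$ means $\alpha\le C\beta$ for an absolute constant $C$.

Let $\mathcal S$ be the family of singletons of $[n]$. A *linearization of $\mathcal T$* is a triple $\mathcal L=(n,\mathcal M,\mathcal A)$. Here $\mathcal M\supseteq\mathcal S\cup\mathcal T$ is a family of nonempty subsets of $[n]$, and $\mathcal A$ is a set of *constraints* $\mathcal C\subseteq\mathcal M$. The *resultant* $\bigcup\mathcal C$ of a constraint belongs to $\mathcal M$ and properly contains each member of $\mathcal C$. Every $m\in\mathcal M\setminus\mathcal S$ is the resultant of at least one constraint, and of exactly one if $\mathcal L$ is simple. The relaxation $P(\mathcal L)$ consists of all $y\in[0,1]^{\mathcal M}$ with
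$$y_{\bigcup\mathcal C}\le y_m\quad(m\in\mathcal C),\qquad\qquad 1-y_{\bigcup\mathcal C}\le\sum_{m\in\mathcal C}(1-y_m) \tag{2}$$
for all $\mathcal C\in\mathcal A$. Its projection onto the coordinates $\mathcal S\cup\mathcal T$ is denoted by $Q(\mathcal L)$. We say that $y$ *lies over* $x$ if $y_{\{i\}}=x_i$ for all $i$.

For simple $\mathcal L$, the digraph $D(\mathcal L)$ has an arc from each resultant to each member of its constraint. These members are the *children* of the resultant. The sets $\operatorname{succ}(m)$ and $\operatorname{pred}(m)$ contain the nodes reachable from $m$ and the nodes from which $m$ is reachable, both including $m$. Note that $\{i\}\in\operatorname{succ}(m)$ for all $i\in m$. A *cycle* is a subgraph whose underlying undirected graph is a cycle. Its nodes of out-degree two are *upper* nodes, and its nodes of in-degree two are *lower* nodes.

For a polynomial $p=\sum_ta_tx^t$ and a set function $h$, let $\langle p,h\rangle:=\sum_ta_th(t)$. For $y\in P(\mathcal L)$ we use the convention $y_\varnothing=1$. Define

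- $\operatorname{gap}_{\mathcal L}[p](x)$ as the maximum minus the minimum of $\langle p,y\rangle$ over all $y\in P(\mathcal L)$ that lie over $x$;
- $\operatorname{chgap}[p](x)$ as the maximum minus the minimum of $\mathbb E\,p(X)$ over all random vectors $X\in\{0,1\}^n$ with mean $x$.

The second quantity is the difference of the concave and the convex envelope of $p$ at $x$. The *gap ratio* $\rho(\mathcal L,\mathcal T)\in[1,\infty]$ is the infimum of all $\rho$ such that
$$\operatorname{gap}_{\mathcal L}[p](x)\le\rho\cdot\operatorname{chgap}[p](x)\qquad\text{for all $p$ of the form (1) and all }x\in[0,1]^n.$$
Nested polytopes with the same width in every direction are equal. Hence $\rho(\mathcal L,\mathcal T)=1$ if and only if $Q(\mathcal L)$ is integral.

**Example 1.** Let $\mathcal T=\{\{1,2\},\{1,2,3\}\}$, $p=x_1x_2-x_1x_2x_3$ and $x=(\frac12,\frac12,1)$. The polynomial vanishes on the face $x_3=1$, so $\operatorname{chgap}[p](x)=0$. In the standard linearization, whose constraints contain only singletons, the two target variables range independently over $[0,\frac12]$. Its ratio is therefore infinite. Defining $\{1,2,3\}$ by the constraint $\{\{1,2\},\{3\}\}$ instead gives ratio $1$.

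Our lower bounds use points that no linearization cuts off.

**Lemma 2.** *Let $Y\subseteq[n]$, and let $\mathcal G$ be a family of subsets of $Y$ of cardinality at least two. Set $y_m:=1$ if $m\cap Y=\varnothing$, $y_m:=0$ if $m$ contains a member of $\mathcal G$, and $y_m:=\frac12$ otherwise. Then $y\in P(\mathcal L)$ for every linearization $\mathcal L$.*

*Proof.* The first inequalities in (2) are clear. If two members of $\mathcal C$ meet $Y$, the right-hand side of the second inequality is at least $1$. Otherwise some member has the same intersection with $Y$ as $\bigcup\mathcal C$, and hence the same value. ∎

For upper bounds we pass to a dual description of the convex hull gap. Given $x$, call a variable $i$ *low* if $x_i\le\frac12$ and *high* otherwise. Let $b_i:=0$ for low and $b_i:=1$ for high variables, and let $\delta_i:=|x_i-b_i|\le\frac12$. A *majorant* of $p$ is a function
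$$w(\xi)=w_0+\sum_{i}w_i\,|\xi_i-b_i|,\qquad w_0,\dots,w_n\ge0,$$
with $|p|\le w$ on $[0,1]^n$.

**Lemma 3.** *Suppose that $|\langle p,y\rangle|\le\kappa\,w(x)$ for all $x$, all $y\in P(\mathcal L)$ over $x$, and all polynomials (1) with a majorant $w$. Then $\rho(\mathcal L,\mathcal T)\le4\kappa$.*

*Proof.* Fix $p$ and $x$. By LP duality there are affine functions with $\alpha\le p\le\beta$ on $\{0,1\}^n$ and $\beta(x)-\alpha(x)=\operatorname{chgap}[p](x)$. By multilinearity the inequalities hold on $[0,1]^n$. Write $(\beta-\alpha)(\xi)=w_0+\sum_i\gamma_i|\xi_i-b_i|$ and put $w_i:=\max\{\gamma_i,0\}$. Then $w$ is a majorant of $p-\alpha$.

Since $\beta-\alpha\ge0$ on the cube, the negative $\gamma_i$ sum to at least $-w_0$. With $\delta_i\le\frac12$ this gives $w(x)\le2\operatorname{chgap}[p](x)$. Finally, $\operatorname{gap}_{\mathcal L}[p](x)=\operatorname{gap}_{\mathcal L}[p-\alpha](x)\le2\kappa\,w(x)$. ∎

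## 3. The Gap Ratio of Simple Linearizations

We first introduce the families of monomials that belong to linearizations with finite ratio. Then we state the main theorem and prove its two directions.

### 3.1. Locally Laminar Families

A family is *laminar* if any two members are disjoint or nested. Let $\mathcal M$ be a family of nonempty subsets of a ground set $Y\subseteq[n]$ that contains all singletons of $Y$. We call it *locally laminar* if it is closed under nonempty intersections and, for every $m\in\mathcal M$, the members contained in $m$ form a laminar family.

The *children* of $m$ are the maximal members properly contained in $m$. If $|m|\ge2$, they partition $m$. A monomial *separates* two variables if they lie in different children.

**Lemma 4.** *Let $\mathcal M$ be locally laminar.*

1. *If distinct variables $i,j$ lie in a common member, then exactly one member separates them. It is the smallest member containing both, and we denote it by $i\vee j$.*
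2. *$|\mathcal M|+1\le n^2$.*
3. *For $Y'\subseteq Y$, the nonempty sets $m\cap Y'$ with $m\in\mathcal M$ form a locally laminar family on $Y'$.*

*Proof.* The smallest member containing $i$ and $j$ exists by closure under intersections, and it separates them. Every larger member has a child containing it. This proves 1. Every non-singleton member separates some pair, so $|\mathcal M|\le n+\binom n2$, which gives 2.

For 3, closure under intersections is clear. If $m_1\cap Y'$ and $m_2\cap Y'$ lie in $m\cap Y'$, they are the intersections of $Y'$ with $m_1\cap m$ and $m_2\cap m$. The latter sets are disjoint or nested. ∎

### 3.2. Characterization of Finiteness

Let $N:=\min\{\sqrt{dn},\,n^{2/3}\}$.

**Theorem 5.** *For a simple linearization $\mathcal L$ of $\mathcal T$, the following are equivalent:*

- (i) *$\rho(\mathcal L,\mathcal T)$ is finite.*
- (ii) *Every cycle of $D(\mathcal L)$ with nodes in $\operatorname{succ}(\mathcal T)$ has at least three upper nodes.*
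- (iii) *$Q(\mathcal L)\subseteq Q(\mathcal L')$ for every linearization $\mathcal L'$ of $\mathcal T$, simple or not.*

*If they hold, then $\rho(\mathcal L,\mathcal T)\lesssim N\ln^5n$.*

For the standard linearization, (ii) says that any two targets share at most one variable. In particular, (ii) always holds in the bilinear case.

Deleting all non-singleton monomials outside $\operatorname{succ}(\mathcal T)$ does not change $Q(\mathcal L)$ [8, Corollary 8]. In the rest of this section we therefore assume $\mathcal M=\mathcal S\cup\operatorname{succ}(\mathcal T)$. As above, a node of $D(\mathcal L)$ *separates* $i$ and $j$ if they lie in different children.

**Lemma 6.** *Condition (ii) holds if and only if*

- (a) *the children of every node are pairwise disjoint, and*
- (b) *no pair of variables is separated by two different nodes.*

*In this case $\mathcal M$ is locally laminar and $D(\mathcal L)$ is its Hasse diagram.*

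*Proof.* Suppose two children of a node share a variable $i$. Following paths from both to $\{i\}$ until they first meet yields a cycle with one upper node. Conversely, the lower node of such a cycle lies in two children of the upper node. So (a) holds exactly if there is no cycle with one upper node.

Assume (a). Then the successors of any node $m$ form an arborescence and a laminar family, and exactly one of them separates two given variables of $m$.

Suppose $u\ne u'$ both separate $i$ and $j$. Follow the paths from $u$ and $u'$ to $\{i\}$ until they first meet, and do the same for $\{j\}$. Apart from $u$ and $u'$, the nodes of the first two paths do not contain $j$, and those of the other two contain $j$. Hence the four paths form a cycle with two upper nodes. Conversely, given a cycle with two upper nodes, choose one variable from each lower node. Both upper nodes separate this pair. This proves the equivalence.

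Now assume (a) and (b). We show that a nonempty intersection $m\cap m'$ of two nodes is a successor of both. This is clear if $|m\cap m'|=1$. Otherwise, let $u$ be the smallest successor of $m$ containing $m\cap m'$. It separates two variables of $m\cap m'$. Some successor of $m'$ separates them too, and it equals $u$ by (b). Thus $u\subseteq m\cap m'\subseteq u$.

So $\mathcal M$ is closed under nonempty intersections, and the members contained in $m$ are exactly its successors. The last statement follows. ∎

### 3.3. Necessity

The two points in the next proof are variants of those in [8, Lemmas 16 and 17]. We place them on faces on which the polynomial is affine.

**Lemma 7.** *If (a) or (b) fails, then $\rho(\mathcal L,\mathcal T)=\infty$.*

*Proof.* Suppose (a) fails. Then there are a variable $i$ and a target $t$ with at least two paths from $t$ to $\{i\}$. Let $x_i=\frac12$, and let all other coordinates of $x$ be $1$. For $p=x^t$ we have $\operatorname{chgap}[p](x)=0$.

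Let $k(m)$ be the number of paths from $m$ to $\{i\}$. Since $k(\bigcup\mathcal C)=\sum_{m\in\mathcal C}k(m)$, the point $y_m:=\max\{0,1-k(m)/2\}$ satisfies (2). It lies over $x$ and has $y_t=0$. Lemma 2 with $Y=\{i\}$ and $\mathcal G=\varnothing$ gives a point over $x$ with value $\frac12$ at $t$. Hence $\operatorname{gap}_{\mathcal L}[p](x)>0$.

Now suppose (a) holds and $u\ne u'$ both separate $i$ and $j$. Choose targets $t\in\operatorname{pred}(u)$ and $t'\in\operatorname{pred}(u')$. Only one successor of $t'$ separates $i$ and $j$, so $t'\notin\operatorname{pred}(u)$. Let $x_i=x_j=\frac12$, and let all other coordinates be $1$. The polynomial $p=x^t-x^{t'}$ vanishes on the smallest face containing $x$, so $\operatorname{chgap}[p](x)=0$.

Let $y$ be the point of Lemma 2 with $Y=\{i,j\}$ and $\mathcal G=\varnothing$. Let $y'$ arise from $y$ by setting all coordinates in $\operatorname{pred}(u)$ to $0$. Then $y'$ satisfies (2), because $u$ has two children of value $\frac12$ and every other node of $\operatorname{pred}(u)$ has a child of value $0$. Finally, $\langle p,y\rangle=0$ and $\langle p,y'\rangle=-\frac12$. ∎

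### 3.4. Sufficiency

We first extend a point of the relaxation to all subsets of $[n]$. The argument is closely related to the projection property of the flower relaxation [12, Lemma 3].

**Lemma 8.** *Assume (ii), and let $y\in P(\mathcal L)$ lie over $x$. Then $y$ extends to a function $\bar y\colon2^{[n]}\to[0,1]$ such that $\bar y(\varnothing)=1$ and $1-\bar y$ is monotone and subadditive. In particular, for all $A\subseteq[n]$ and $i\in[n]$,*
$$\bar y(A\cup\{i\})\le x_i\qquad\text{and}\qquad0\le\bar y(A)-\bar y(A\cup\{i\})\le1-x_i. \tag{3}$$
*Moreover, (iii) holds.*

*Proof.* Let $1-\bar y(A)$ be the minimum of $1$ and of all sums $\sum_{m'\in\mathcal K}(1-y_{m'})$, where $\mathcal K\subseteq\mathcal M$ covers $A$. This function is monotone and subadditive.

Let $\mathcal K$ cover $m\in\mathcal M$. By Lemma 6, the maximal nonempty sets $m\cap m'$ with $m'\in\mathcal K$ are successors of $m$ and partition $m$. Sum the second inequality of (2) over the successors of $m$ that properly contain one of these sets, and use $y_{m'}\le y_{m\cap m'}$. This gives $1-y_m\le\sum_{m'\in\mathcal K}(1-y_{m'})$. Hence $\bar y(m)=y_m$.

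Monotonicity and subadditivity imply (3), and they imply (2) for every conceivable constraint. The latter gives (iii). ∎

The core of the upper bound is the following estimate, in which every variable has a budget $r_i$ and the test function $h$ has bounded variation. We write $r(A):=\sum_{i\in A}r_i$, and likewise for other vectors.

**Proposition 9.** *Let $\mathcal M$ be a locally laminar family on $Y\subseteq[n]$ with members of cardinality at most $d$, and let $r\in[n^{-3},1]^Y$. Let $h\colon\mathcal M\cup\{\varnothing\}\to\mathbb R$ satisfy $h(\varnothing)=0$ and*

- (H1) *$|h(m)-h(m')|\le r(m\setminus m')$ whenever $m'\subseteq m$;*
- (H2) *$\sum_k|h(m_k)-h(m_{k-1})|\le1$ for every chain $m_0\subset m_1\subset\cdots$.*

*Let $p$ have monomials in $\mathcal M\cup\{\varnothing\}$, and suppose $|p(\xi)|\le w_0+\sum_iw_i(1-\xi_i)$ on $[0,1]^Y$ with $w_0,w_i\ge0$. With $W:=w_0+\sum_iw_ir_i$, we have*
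$$|\langle p,h\rangle|\lesssim N\ln^4n\cdot W.$$

We will split $h$ according to the budget $r(m)$ of a monomial. The next two lemmas, stated under the assumptions of the proposition, handle large and small budgets. The first uses that the members containing a fixed variable form a tree.

**Lemma 10.** *For every $v\in Y$, we have $\big|\sum_{t\ni v}a_th(t)\big|\lesssim W+w_v$.*

*Proof.* For a member $m\ni v$ other than $\{v\}$, let $m_v$ be its child containing $v$. By Lemma 4, $i\in m\setminus m_v$ holds if and only if $m=v\vee i$. So the sets $m\setminus m_v$ are pairwise disjoint.

For $t\ni v$, the members between $\{v\}$ and $t$ form a chain. Let $V^+(t)$ and $V^-(t)$ be the sums of the positive and of the negative parts of the increments of $h$ along it. Then $h(t)=h(\{v\})+V^+(t)-V^-(t)$, with $|h(\{v\})|\le1$ and $0\le V^\pm\le1$.

Fix $V\in\{V^+,V^-\}$. By (H1), we can partition each interval $[V(m_v),V(m))$ into intervals $I_i$, $i\in m\setminus m_v$, of length at most $r_i$. Let $I_i$ be empty for the remaining variables. For $t\ni v$, the intervals $I_i$ with $i\in t\setminus\{v\}$ partition $[0,V(t))$.

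Draw a uniform point from $[0,1)$, and let $X_i=0$ if it lies in $I_i$ and $X_i=1$ otherwise. Then $\mathbb E\,X^{t\setminus\{v\}}=1-V(t)$, and therefore
$$\sum_{t\ni v}a_tV(t)=\partial_vp(\mathbf 1)-\mathbb E\,\partial_vp(X).$$
Since $\partial_vp$ is a difference of two values of $p$, we have $|\partial_vp(\xi)|\le2w_0+w_v+2\sum_{i\ne v}w_i(1-\xi_i)$. Hence both terms on the right are at most $2W+w_v$ in absolute value. The term $h(\{v\})$ contributes $h(\{v\})\,\partial_vp(\mathbf 1)$, which obeys the same bound. ∎

Let $\psi(z):=\min\{1,\max\{0,z-1\}\}$. For $\zeta>0$, define
$$h_\zeta(m):=h(m)\big(\psi(2r(m)/\zeta)-\psi(r(m)/\zeta)\big).$$
This function vanishes unless $\zeta/2<r(m)<2\zeta$.

**Lemma 11.** *For $0<\zeta\le n$, we have $|\langle p,h_\zeta\rangle|\lesssim\sqrt{n\max\{1,\zeta\}}\,\ln^3n\cdot W$.*

*Proof.* Put $\varepsilon_i:=\min\{2,r_i/\zeta\}\ge n^{-4}$ and $W':=w_0+\sum_iw_i\varepsilon_i$. Let $f(m):=h_\zeta(m)e^{\varepsilon(m)}/\zeta$. If $f(m)\neq0$, then $\varepsilon(m)=r(m)/\zeta\in(\frac12,2)$.

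*Step 1: $f$ is a quadratic form with small coefficients.* We claim
$$|f(m)-f(m')|\lesssim\varepsilon(m\setminus m')\qquad\text{for }m'\subseteq m. \tag{4}$$
By (H1), $|h(m)|\le r(m)$, so $|f|\lesssim1$. This settles the case $\varepsilon(m\setminus m')\ge1$. If $\varepsilon(m')\ge2$, both values vanish. In the remaining case, $\varepsilon=r/\zeta$ on $m$ and $\varepsilon(m)<3$. On subsets of $m$, the function $f$ is then the product of $h/\zeta$ and a bounded Lipschitz function of $\varepsilon(\cdot)$. The factor $h/\zeta$ is bounded by $3$ and satisfies (4) by (H1). This proves the claim.

For $u\in\mathcal M$, let $\Delta(u):=f(u)-\sum_cf(c)$, where $c$ runs over the children of $u$. By induction, $f(m)=\sum_{u\subseteq m}\Delta(u)$. For singletons, (4) gives $|\Delta(\{i\})|\lesssim\varepsilon_i$.

Let $|u|\ge2$, and let $c^*$ be a child that maximizes $\varepsilon(c)$. Applying (4) to $c^*\subseteq u$, and to $\varnothing\subseteq c$ for the other children, gives $|\Delta(u)|\lesssim\varepsilon(u\setminus c^*)$. Moreover, $\Delta(u)=0$ unless $\varepsilon(u)>\frac12$. Summing over ordered pairs,
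$$\Pi(u):=\sum_{i\vee j=u}\varepsilon_i\varepsilon_j=\sum_c\varepsilon(c)\big(\varepsilon(u)-\varepsilon(c)\big)\ge\varepsilon(u)\,\varepsilon(u\setminus c^*).$$
Thus $|\Delta(u)|\lesssim\Pi(u)$. Set $\gamma_i:=\Delta(\{i\})/\varepsilon_i$ and $\gamma_{ij}:=\Delta(i\vee j)/\Pi(i\vee j)$, with $\gamma_{ij}:=0$ if $i\vee j$ does not exist. Then $|\gamma_i|,|\gamma_{ij}|\lesssim1$, and
$$f(m)=\sum_{i\in m}\varepsilon_i\Big(\gamma_i+\sum_{j\in m\setminus\{i\}}\gamma_{ij}\varepsilon_j\Big)\qquad\text{for all }m\in\mathcal M\cup\{\varnothing\}. \tag{5}$$

*Step 2: a probabilistic formula.* Let $K:=8\ln n>2$, and let $\tilde p$ consist of the terms of $p$ with $\varepsilon(t)\le K$. Let $X_i\in\{0,1\}$ be independent with means $q_i:=e^{-\varepsilon_i}$, and define
$$R_i:=\gamma_i+\sum_{j\ne i}\gamma_{ij}\,\varepsilon_j\,\frac{X_j-q_j}{1-q_j}.$$
The expectation of $X^t(X_j-q_j)$ is $e^{-\varepsilon(t)}(1-q_j)$ for $j\in t$ and $0$ otherwise. Since $f(t)=0$ for $\varepsilon(t)>K$, equation (5) yields
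$$\langle p,h_\zeta\rangle=\zeta\sum_{t:\,\varepsilon(t)\le K}a_te^{-\varepsilon(t)}f(t)=\zeta\;\mathbb E\sum_i\varepsilon_iX_i\,\partial_i\tilde p(X)\,R_i. \tag{6}$$

We also need a crude bound on $\|p\|_1:=\sum_t|a_t|$. If $t=i\vee j$, then $a_t$ is the value of $\partial_i\partial_jp$ at the incidence vector of $t$. The constant and linear coefficients are $p(0)$ and $\partial_ip(0)$. Hence $|a_t|\le4\max|p|\le4n^4W'$. By Lemma 4,
$$\|p\|_1\le4n^6W',\qquad\text{and so}\qquad\|p\|_1e^{-K}\le W'. \tag{7}$$

*Step 3: the derivatives.* We show
$$\mathbb E\sum_i\varepsilon_iX_i\,|\partial_i\tilde p(X)|\lesssim\ln^2n\cdot W'. \tag{8}$$
As in the influence bound of Filmus et al. [7], we use Markov's inequality: a polynomial of degree $k$ that is bounded by $1$ on $[0,1]$ has derivative at most $2k^2$ in absolute value there.

Fix $X$ and $I\subseteq Y$. Let $\xi(z)$ arise from $X$ by multiplying each coordinate $i\in I$ by $e^{-z\varepsilon_i}$, and put
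$$F(z):=\tilde p(\xi(z))=\sum_{t:\,\varepsilon(t)\le K}a_tX^te^{-z\varepsilon(t\cap I)}.$$
Then $F'(0)=-\sum_{i\in I}\varepsilon_iX_i\partial_i\tilde p(X)$. For $z\in[0,1]$,
$$|F(z)|\le\Phi(X):=w_0+\sum_iw_i(1-X_i+\varepsilon_i)+\sum_{t:\,\varepsilon(t)>K}|a_t|X^t,$$
and $\mathbb E\,\Phi(X)\le3W'$ by (7).

Let $k:=\lceil e^2K\rceil$. On $[0,1]$, the Taylor polynomial of $F$ at $0$ of degree $k$ differs from $F$ by at most $\|p\|_1K^{k+1}/(k+1)!\le\|p\|_1e^{-K}\le W'$. Therefore $|F'(0)|\le2k^2(\Phi(X)+W')$. Apply this to the set $I$ on which $\partial_i\tilde p(X)$ is positive, and to its complement. Taking expectations gives (8).

*Step 4: conclusion.* The variable $R_i-\gamma_i$ is a sum of independent centered terms, each bounded by an absolute constant, with total variance $\lesssim\varepsilon(Y)$. Put $B:=1+\sqrt{\varepsilon(Y)}$. By Bernstein's inequality and a union bound, there is an absolute constant $C$ such that $\max_i|R_i|\le CB\ln n$ with probability at least $1-n^{-8}$.

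We always have $|R_i|\lesssim n$ and $\sum_i\varepsilon_iX_i|\partial_i\tilde p(X)|\le K\|p\|_1$. By (7), the exceptional event thus contributes $\lesssim W'$ to the expectation in (6). Together with (8) we obtain
$$|\langle p,h_\zeta\rangle|\lesssim\zeta W'\,B\ln^3n.$$
Finally, $\zeta W'\le\max\{1,\zeta\}\,W$ and $B\lesssim\sqrt{n/\max\{1,\zeta\}}$. ∎

*Proof of Proposition 9.* Let $\sigma:=\min\{d,n^{1/3}\}$, so that $\sqrt{\sigma n}=N$. Let $\zeta$ run through $\sigma,\sigma/2,\sigma/4,\dots$ until the first value that is at most $n^{-3}$. By telescoping,
$$h(m)=h(m)\,\psi(r(m)/\sigma)+\sum_\zeta h_\zeta(m).$$
There are $\lesssim\ln n$ values of $\zeta$. By Lemma 11 they contribute $\lesssim N\ln^4n\cdot W$ to $\langle p,h\rangle$.

If $\sigma=d$, the first term vanishes, since $r(m)\le d$. So let $\sigma=n^{1/3}$. The function $\chi(z):=\psi(z/\sigma)/z$, with $\chi(0):=0$, takes values in $[0,1/(2\sigma)]$. Its total variation is $1/\sigma$, and its Lipschitz constant is at most $1/\sigma$. Since $|h|\le1$, the function $H(m):=\frac\sigma2h(m)\chi(r(m))$ satisfies (H1) and (H2). Moreover,
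$$h(m)\,\psi(r(m)/\sigma)=\frac2\sigma\sum_{v\in m}r_vH(m).$$
By Lemma 10 applied to $H$, this term contributes $\lesssim\sigma^{-1}\sum_vr_v(W+w_v)\lesssim nW/\sigma=NW$. ∎

It remains to decompose a point of the relaxation into functions to which the proposition applies.

*Proof of Theorem 5.* Lemmas 6 and 7 show that (i) implies (ii), and Lemma 8 shows that (ii) implies (iii). Theorem 14 below, whose proof does not use this section, provides a linearization with finite ratio. Hence (iii) implies (i).

For the bound, assume (ii). Let $y\in P(\mathcal L)$ lie over $x$, let $\bar y$ be its extension from Lemma 8, and let $w$ be a majorant of $p$. By Lemma 3, it suffices to show $|\langle p,\bar y\rangle|\lesssim N\ln^5n\cdot w(x)$.

*Step 1: levels.* For $j\ge0$, let $Y_j:=\{i:\delta_i>n^{-j}\}$. Define $y^j(A):=0$ if $A$ contains a low variable outside $Y_j$, and $y^j(A):=\bar y(A\cap Y_j)$ otherwise. Each $y^j$ is nonincreasing. By (3), it is at most $x_i$ on sets containing a low variable $i$, and it changes by at most $\delta_i$ when a high variable $i$ is added.

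We have $y^0(A)=b^A$, and $y^j=\bar y$ for large $j$. With $g_j:=y^j-y^{j-1}$,
$$\langle p,\bar y\rangle=p(b)+\sum_{j\ge1}\langle p,g_j\rangle,\qquad|p(b)|\le w_0.$$
The function $g_j$ vanishes at $\varnothing$ and on sets containing a low variable outside $Y_j$. On all other sets $A$ it depends only on $A\cap Y_j$.

For $A\subseteq Y_j$ we have $|g_j(A)|\le n^{2-j}$. Indeed, if $A$ contains a low variable outside $Y_{j-1}$, then $y^{j-1}(A)=0$ and $y^j(A)\le n^{1-j}$. Otherwise the two values differ by at most $\delta(A\setminus Y_{j-1})\le n\cdot n^{1-j}$. A chain has at most $n$ steps, and both $y^j$ and $y^{j-1}$ are monotone with values in $[0,1]$. Hence the variation of $g_j$ along any chain in $Y_j$ is at most $2\mu_j$, where $\mu_j:=\min\{1,n^{3-j}\}$.

*Step 2: the smallest low variable.* For $A\subseteq Y_j$, let $\varphi(A)$ be the minimum of $\mu_j$ and of all $x_i$ with $i\in A$ low. Then $n^{-j}<\varphi(A)\le\mu_j$. Let $\mu$ run through those values $\mu_j,\mu_j/2,\dots$ that exceed $n^{-j}$. There are $\lesssim\ln n$ of them, and for each $A$ exactly one satisfies $\mu/2<\varphi(A)\le\mu$.

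Let $Y_{j,\mu}$ arise from $Y_j$ by deleting the low variables with $x_i\le\mu/2$. Let $p_{j,\mu}$ arise from $p$ by fixing every variable $i\notin Y_{j,\mu}$ to $b_i$. For $A\subseteq Y_{j,\mu}$, set $h_{j,\mu}(A):=g_j(A)/(4\mu)$ if $\varphi(A)\le\mu$, and $h_{j,\mu}(A):=0$ otherwise. Then
$$\langle p,g_j\rangle=\sum_\mu4\mu\,\langle p_{j,\mu},h_{j,\mu}\rangle.$$

*Step 3: the assumptions of Proposition 9.* By Lemmas 4 and 6, the nonconstant monomials of $p_{j,\mu}$ belong to a locally laminar family on $Y_{j,\mu}$. Put $r_i:=1$ for low and $r_i:=\min\{1,\delta_i/\mu\}$ for high variables of $Y_{j,\mu}$. Then $r_i\ge n^{-j}/\mu_j\ge n^{-3}$.

For $\mu=\mu_j$, condition (H2) follows from Step 1. For $\mu<\mu_j$, the function $h_{j,\mu}$ is zero along a chain until a low variable with $x_i\le\mu$ enters. From then on, $y^j$ and $y^{j-1}$ are nonincreasing with values in $[0,\mu]$. So the variation of $h_{j,\mu}$ is at most $3/4$.

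To check (H1), let $A'\subseteq A$. If $A\setminus A'$ contains a variable with $r_i=1$, then (H1) follows from (H2). Otherwise $A\setminus A'$ consists of high variables with $r_i=\delta_i/\mu$. Then $\varphi(A)=\varphi(A')$ and $|g_j(A)-g_j(A')|\le2\delta(A\setminus A')$, which gives (H1).

*Step 4: summation.* In the majorant, bound $w_i|\xi_i-b_i|$ by the constant $w_i$ for the low variables of $Y_{j,\mu}$. These variables satisfy $\mu<2\delta_i$. Proposition 9 now gives
$$\mu\,|\langle p_{j,\mu},h_{j,\mu}\rangle|\lesssim N\ln^4n\cdot\Big(\mu w_0+\sum_{i\in Y_j}w_i\min\{\mu,2\delta_i\}\Big).$$
We sum the bracket over $j$ and $\mu$. The coefficient of $w_0$ is at most $\sum_j2\mu_j\lesssim1$.

Consider a variable $i$ with $\delta_i>0$, and let $j_0$ be the first index with $i\in Y_{j_0}$. The levels $j_0\le j\le j_0+2$ contribute $\lesssim\delta_i\ln n$ to the coefficient of $w_i$. The later levels contribute at most $\sum_{j\ge j_0+3}2\mu_j\le4n^{-j_0}<4\delta_i$. So the brackets sum to $\lesssim w(x)\ln n$, as required. ∎

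## 4. Existence and Worst-Case Behavior

By [8, Theorem 18], an integral simple linearization of $\mathcal T$ exists if and only if two configurations (A) and (B) are absent. Configuration (B) is a cyclic arrangement of at least three targets. The other one is:

- (A) There are $t,t_1,t_2\in\mathcal T$ such that $t\cap t_1$ and $t\cap t_2$ intersect and neither contains the other.

Let $\mathcal M^\star$ consist of the singletons and all nonempty intersections of one or more targets. Following [8], let $\mathcal L^\star$ be the simple linearization whose digraph is the Hasse diagram of $\mathcal M^\star$.

**Theorem 12.** *A simple linearization of $\mathcal T$ with finite gap ratio exists if and only if (A) does not occur. In this case $\mathcal L^\star$ is one, and it has fewer than $n^2$ monomials.*

*Proof.* If such a linearization exists, then by Theorem 5 and Lemma 6 the targets belong to a locally laminar family. This excludes (A).

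Conversely, assume that (A) does not occur. For each target $t$, the nonempty sets $t\cap t'$ with $t'\in\mathcal T$ then form a laminar family. A non-singleton member of $\mathcal M^\star$ inside $t$ is an intersection of such sets. These sets have a common element, so they form a chain, and their intersection is one of them. Hence $\mathcal M^\star$ is locally laminar. By Lemma 4, $\mathcal L^\star$ satisfies (a) and (b), and Theorem 5 applies. ∎

The example at the end of [8] shows that $\mathcal L^\star$ need not dominate all other linearizations. By Theorems 5 and 12, it does so exactly when (A) is absent. If (A) occurs, no simple linearization dominates all others.

We now show that the bound in Theorem 5 is tight up to logarithmic factors. As in [2], the signs of the coefficients are random. In addition, each variable plays two roles: it is a factor of some long monomials, and it multiplies others.

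**Theorem 13.** *For all $2\le d\le n$ there is a family $\mathcal T$ of degree at most $d$ without (A) such that $\rho(\mathcal L,\mathcal T)\gtrsim N/\ln n$ for every linearization $\mathcal L$ of $\mathcal T$.*

*Proof.* Since the ratio is always at least $1$, we may assume $n\ge16$. Let $s:=\lfloor\min\{d,(n/2)^{1/3}\}\rfloor\ge2$, and choose a prime $q$ with $n/(2s)<q\le n/s$. Then $s\le\sqrt q$.

Identify $sq$ of the variables with the points of $[s]\times\mathbb F_q$. Consider the $q^2$ *lines* $\{(k,\alpha+\beta k):k\in[s]\}$ with $\alpha,\beta\in\mathbb F_q$. Two lines share at most one point.

For every line $\ell$ and every $v\in\ell$, independently choose $\eta_{\ell v}$ to be $0$, $1$ or $-1$ with probabilities $\frac12,\frac14,\frac14$. Let $c_\ell:=\{v\in\ell:\eta_{\ell v}=0\}$ and
$$p(\xi):=\sum_\ell\xi^{c_\ell}\sum_{v\in\ell\setminus c_\ell}\eta_{\ell v}\,(1-\xi_v).$$
Let $\mathcal T$ consist of those sets $c_\ell$ and $c_\ell\cup\{v\}$, $v\in\ell\setminus c_\ell$, that have at least two elements. A target $t\subseteq\ell$ meets every target in $t$, in $c_\ell$, or in at most one point. So (A) does not occur.

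*The convex hull gap.* Fix a binary vector $\xi$, let $A$ be the set of points at which it is zero, and put $k_\ell:=|A\cap\ell|$. If $A=\varnothing$, then $p(\xi)=0$. Otherwise $p(\xi)$ is a sum of independent terms $p_\ell$, one for each line. With probability $2^{-k_\ell}$ the term $p_\ell$ is a sum of $k_\ell$ independent signs, and otherwise it is zero. Since $\cosh1<2$, there is an absolute constant $C$ such that, for $|\lambda|\le1$,
$$\mathbb E\,e^{\lambda p_\ell}=1+2^{-k_\ell}\big(\cosh^{k_\ell}\lambda-1\big)\le\exp\Big(\frac{C\lambda^2}{1+k_\ell}\Big).$$

For a uniformly random line, $k_\ell$ is a sum of $s$ pairwise independent indicators. Its mean is $\nu:=|A|/q$, and its variance is at most $\nu$. By Chebyshev's inequality, at most a $4/\nu$ fraction of the lines have $k_\ell\le\nu/2$. Hence
$$\sum_\ell\frac1{1+k_\ell}\le\frac{6q^2}{\nu}=\frac{6q^3}{|A|}.$$
Taking $\lambda=\pm|A|/q^{3/2}$, which is admissible because $s\le\sqrt q$, we obtain
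$$\Pr\big[\,|p(\xi)|>\Theta\,\big]\le2\exp\big(6C|A|-\Theta|A|/q^{3/2}\big).$$
Let $\Theta:=C'q^{3/2}\ln n$. For a sufficiently large absolute constant $C'$, the right-hand side is at most $(100n)^{-|A|}$. By a union bound, with probability at least $98/99$ we have $|p|\le\Theta$ on $\{0,1\}^n$. In that case $\operatorname{chgap}[p]\le2\Theta$ everywhere.

*The gap of the relaxation.* Let $\mathcal G^\pm$ be the family of sets $c_\ell\cup\{v\}$ with $c_\ell\ne\varnothing$ and $\eta_{\ell v}=\pm1$. The number $G:=|\mathcal G^+|+|\mathcal G^-|$ is at most $sq^2$ and has expectation at least $sq^2/4$. So $G\ge sq^2/8$ with probability at least $1/7$. Fix an outcome with both properties.

Let $y^\pm$ be the points of Lemma 2 for $Y=[n]$ and $\mathcal G^\pm$. Both lie over $x=(\frac12,\dots,\frac12)$. A member of $\mathcal G^\pm$ is contained in no other target. Therefore $\langle p,y^+\rangle-\langle p,y^-\rangle=G/2$, and
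$$\rho(\mathcal L,\mathcal T)\ge\frac{sq^2/16}{2\Theta}\gtrsim\frac{s\sqrt q}{\ln n}\gtrsim\frac{\sqrt{sn}}{\ln n}\gtrsim\frac N{\ln n}.\qquad∎$$

## 5. Non-Simple Linearizations

If (A) occurs, a finite ratio can still be obtained by defining monomials in several ways. Let $\mathcal F$ consist of the singletons and all nonempty subsets of targets. Let $\mathcal L^\circ$ be the linearization with monomials $\mathcal F$ and constraints $\{m\setminus\{i\},\{i\}\}$ for all non-singleton $m\in\mathcal F$ and all $i\in m$. For fixed $d$ its size is linear in $n+|\mathcal T|$.

For $Y\subseteq[n]$, let $\mathcal T_Y:=\{t\cap Y:t\in\mathcal T,\ |t\cap Y|\ge2\}$, and define
$$\tau:=\max_{\varnothing\ne Y\subseteq[n]}\frac{|\mathcal T_Y|}{|Y|}\ge\frac12.$$
This is the largest number of nonlinear monomials per free variable that can remain after fixing variables.

**Theorem 14.** *Every linearization $\mathcal L$ of $\mathcal T$ has $\rho(\mathcal L,\mathcal T)\ge\frac18\sqrt{\tau/d}$. Moreover, $\rho(\mathcal L^\circ,\mathcal T)\le C^d\sqrt\tau$ for an absolute constant $C$.*

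The upper bound combines a reduction to faces of the cube with a mixed-norm estimate of a type that is classical in the study of Sidon sets, see Blei [1]. For a function $g=\sum_A\hat g(A)\chi_A$ on the discrete cube, where $\chi_A:=\prod_{i\in A}(1-2\xi_i)$, let $g_i:=\sum_{A\ni i}\hat g(A)\chi_A$. If $g$ has degree at most $d$, then, with respect to the uniform measure,
$$\|g\|_{L^2}\le e^d\|g\|_{L^1}\qquad\text{and}\qquad\sum_i\|g_i\|_{L^1}\le d^2\|g\|_\infty, \tag{9}$$
by [11, Theorem 9.22] and [7, Theorem 3.3], respectively.

*Proof. Lower bound.* Let $Y$ attain $\tau$, and let $x$ be $\frac12$ on $Y$ and $1$ elsewhere. Choose $\mathcal G\subseteq\mathcal T_Y$ consisting of at least $|\mathcal T_Y|/d$ sets of equal cardinality. For each $A\in\mathcal G$, choose a target $t_A$ with $t_A\cap Y=A$.

By Hoeffding's inequality and a union bound, there are signs such that $p=\sum_{A\in\mathcal G}\pm x^{t_A}$ is bounded by $2\sqrt{|\mathcal G||Y|}$ on the smallest face containing $x$. Hence $\operatorname{chgap}[p](x)\le4\sqrt{|\mathcal G||Y|}$. Applying Lemma 2 to the two sign classes of $\mathcal G$ gives $\operatorname{gap}_{\mathcal L}[p](x)\ge|\mathcal G|/2$. The bound follows.

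*Upper bound.* Let $y\in P(\mathcal L^\circ)$ lie over $x$, and let $w$ be a majorant of $p$. For $A\in\mathcal F\cup\{\varnothing\}$, let $\pi_A$ be the product of $\xi_i$ over the low and of $1-\xi_i$ over the high variables of $A$. Write $p=\sum_Ac_A\pi_A$.

We have $|\langle\pi_A,y\rangle|\le2^d\delta_i$ for every $i\in A$. If $i$ is low, every monomial of $\pi_A$ contains $i$ and has value at most $\delta_i$. If $i$ is high, the terms pair up into differences $y_m-y_{m\cup\{i\}}\in[0,\delta_i]$. With $Y_\theta:=\{i:\delta_i>\theta\}$, it follows that
$$|\langle p,y\rangle|\le|p(b)|+2^d\int_0^{1/2}\sum_{\varnothing\ne A\subseteq Y_\theta}|c_A|\;d\theta. \tag{10}$$

Fix $\theta$, and let $g:=\sum_{A\subseteq Y_\theta}c_A\pi_A$. This is $p$ with the variables outside $Y_\theta$ fixed to $b$, so $\|g\|_\infty\le w_0+\sum_{i\in Y_\theta}w_i$. Its Fourier coefficients are supported on $\mathcal F\cup\{\varnothing\}$.

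Every set $Y$ contains at most $k|Y|$ members of $\mathcal F$, where $k:=\lceil1+2^d\tau\rceil$. By Hall's theorem, we can assign each member to one of its variables so that no variable receives more than $k$ members. Each $\chi_A$ is a combination of the $\pi_{A'}$ with coefficients of absolute sum at most $3^d$. By the Cauchy–Schwarz inequality and (9),
$$\sum_{\varnothing\ne A\subseteq Y_\theta}|c_A|\le3^d\sum_{A\ne\varnothing}|\hat g(A)|\le3^d\sqrt k\sum_i\|g_i\|_{L^2}\le(3e)^dd^2\sqrt k\,\Big(w_0+\sum_{i\in Y_\theta}w_i\Big).$$
The integral of the last bracket over $\theta\in[0,\frac12]$ is at most $w(x)$, and $|p(b)|\le w(x)$. Now (10) and Lemma 3 complete the proof. ∎

**Corollary 15.** *Let $d$ be fixed.*

1. *The smallest gap ratio of a linearization of $\mathcal T$ is $\Theta(\sqrt\tau)$. Its maximum over all $\mathcal T$ is $\Theta(n^{(d-1)/2})$.*
2. *The gap ratio of a simple linearization is either infinite, or it is $\Theta(\sqrt\tau)$ and at most $O(\sqrt n)$.*

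*Proof.* We always have $\tau=O(n^{d-1})$, and this order is attained by the family of all $d$-element sets. This gives 1. A simple linearization with finite ratio dominates $\mathcal L^\circ$ by Theorem 5. In that case Lemma 4 gives $|\mathcal T_Y|\le\binom{|Y|}2$, so $\tau\le n/2$. ∎

## 6. Outlook

Theorems 5 and 13 determine the largest finite ratio of a simple linearization up to a factor of order $\ln^6n$. We have not found the correct power of the logarithm.

The two bounds of Theorem 14 differ by a factor exponential in $d$, so they describe individual instances only in fixed degree. It would be interesting to find a parameter of $D(\mathcal L^\star)$ that decides, independently of the degree, whether a class of instances without (A) has bounded ratio. For families with (A) and unbounded degree, we do not know how fast the best ratio can grow with the number of targets.
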